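# Entrainment and Vibrational Pinning for a Simplified Fluid-Particle Interaction System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point mass moves in a viscous Burgers fluid filling $(-1,1)$ and is tied to a target $h_1$ by a spring of stiffness $\mathcal K>0$. It is driven by the force $\omega U'(\omega t)$, where $U$ is a fixed periodic $C^2$ function with mean zero and mean square $\langle U^2\rangle$. We ask whether the system forgets its initial state, as the forced Burgers equation does. We answer this for all sufficiently large $\omega$, provided $\langle U^2\rangle\neq 6\mathcal K(1\pm h_1)$. There is always one stable periodic solution near the target. Each wall whose distance to the target is less than $\langle U^2\rangle/(6\mathcal K)$ carries exactly two more: a stable one at distance of order $\omega^{-1}$ from the wall, and an unstable one at distance of order $\omega^{-1/2}$. Every finite energy solution converges to one of these one, three or five periodic solutions. The proof uses an exact momentum identity given by the Hopf–Cole transformation, and a velocity bound which is uniform in the frequency.

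**Contents**

1. Introduction
2. Background on Entrainment and the Averaged Force
3. Proof of Theorem 1.2
4. Proof of Theorem 1.3
5. Proof of Theorem 1.4

## 1 Introduction

Input-to-state stability (ISS), due to Sontag [15], bounds the response of a system in terms of its input. One may also ask whether the response is eventually independent of the initial state, as in the incremental stability theory of Angeli [1]. A periodically forced system is called *entrained* if all its solutions converge to one periodic solution.

The viscous Burgers equation is entrained whatever the size of the force. Jauslin, Kreiss and Moser [10] proved this on the circle. Kalita and Zgliczyński [11] treated Dirichlet conditions and general bounded forces, and Djurdjevac and Shirikyan [6] more general fluxes. Fokas and Stuart [7] studied the mean flow created by an oscillating boundary value.

For spring-mounted bodies in a Navier–Stokes liquid, periodic solutions were constructed by Mazzone and Mohebbi [12] and by Bonheure, Galdi and Patriarca [3]. Physicists know that a body vibrating near a wall feels a mean force, which may be repulsive (Atalla et al. [2]) or attractive (Poulain, Koch, Mahadevan and Carlson [13]).

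We study entrainment for the fluid–particle model of Vázquez and Zuazua [17, 18]. Its control by a force on the particle was investigated by Cîndea, Micu, Rovenţa and Tucsnak [4] and by Ramaswamy, Roy and Takahashi [14]. Tucsnak and Xu [16] showed that a spring brings every solution exponentially to rest at the target. Xu [19] added a disturbance in $L^1\cap L^2(0,\infty)$ and proved an ISS type estimate. We know of no earlier work on the response of this model to a periodic disturbance. The system is

$$
\begin{aligned}
&\dot v+vv_y-v_{yy}=0 && y\in(-1,1),\ y\ne h(t),\\
&v(t,\pm1)=0,\qquad \dot h(t)=g(t)=v(t,h(t)),\\
&\dot g(t)=[v_y](t,h(t))+\mathcal K(h_1-h(t))+u(t),\\
&(v,g,h)(0)=(v_0,g_0,h_0),
\end{aligned}\tag{1.1}
$$

where $[v_y]$ is the right limit minus the left limit. We fix $\mathcal K>0$, $h_1\in(-1,1)$ and a nonzero $2\pi$-periodic $U\in C^2(\mathbb R)$ with mean $\langle U\rangle=0$. The input is

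$$u(t)=\omega U'(\omega t)=\dot U_\omega(t),\qquad U_\omega(t)=U(\omega t).$$

This force would give a free particle an oscillating velocity of order one. The state space is $\mathcal X=L^2(-1,1)\times\mathbb R\times(-1,1)$, and $\|\cdot\|$ is the $L^2$ norm in space. We use the notion of solution of [4].

**Definition 1.1.** A finite energy solution is a continuous curve $(v,g,h)$ in $\mathcal X$ with $v\in L^2_{\rm loc}([0,\infty);H_0^1)$ and $\dot h=g=v(\cdot,h)$ almost everywhere, such that

$$\frac{d}{dt}\Big(\int v\psi+gl\Big)=\int v\dot\psi+g\dot l-\int\Big(v_y-\frac{v^2}2\Big)\psi_y+\big(u+\mathcal K(h_1-h)\big)l$$

for all $\psi\in H^1_{\rm loc}(L^2)\cap L^2_{\rm loc}(H_0^1)$ with $l=\psi(\cdot,h)\in H^1_{\rm loc}$.

By [19, Theorem 1.2], each initial state gives a unique global finite energy solution when $u\in L^2(0,\infty)$. By causality the same holds for bounded $u$.

Although $u$ has size $\omega$, our first result gives bounds that do not depend on $\omega$.

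**Theorem 1.2.** *There is $k_0\ge1$, depending only on $\mathcal K$ and $\|U\|_{L^\infty}$, with the following property. For each $R>0$ there are $T_R,C_R$, independent of $\omega$ and $h_0$, such that $\|v_0\|+|g_0|\le R$ implies*

$$\|v(t)\|_{L^\infty}\le k_0\quad(t\ge T_R),\qquad \|v(t)\|_{L^\infty}\le\max\{C_R,\|v_0\|_{L^\infty}\}\quad(t\ge0),\tag{1.2}$$

$$\Big|\ln\frac{1+h(t)}{1-h(t)}-\ln\frac{1+h_0}{1-h_0}\Big|\le C_R(1+t)\qquad(t\ge0).\tag{1.3}$$

The second result says that, away from the walls, the spring prevails for every $U$.

**Theorem 1.3.** *For large $\omega$, system (1.1) has an asymptotically stable periodic solution $\mathbf x^c$ satisfying*

$$\|v\|+|g-U_\omega|+|h-h_1|\le C\omega^{-1/4}.$$

*Given $R,\alpha>0$, it attracts all data with $\|v_0\|+|g_0|\le R$ and $|h_0|\le1-\alpha$ once $\omega\ge\omega_0(R,\alpha)$.*

Near a wall the mean force is described by two functions. For $\lambda>0$, let $d_\lambda$ be the positive $2\pi$-periodic solution of

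$$d'=-U-\ln(d/\lambda).\tag{1.4}$$

With $U(\tau)=\sum_{n\neq0} c_ne^{in\tau}$ and $s_n=\sqrt{2|n|}\,\ell$, put

$$\Psi(\lambda)=\frac16\big\langle (d_\lambda')^2\big\rangle,\qquad \Phi(\ell)=\frac12\sum_{n\ne0}|c_n|^2\frac{\sinh s_n-\sin s_n}{s_n(\cosh s_n-\cos s_n)},\qquad F_*=\frac{\langle U^2\rangle}6 .$$

We show in Section 2 that $\Psi$ increases from $0$ to $F_*$ and that $\Phi$ decreases from $F_*$ to $0$. We can now state the main theorem.

**Theorem 1.4.** *Assume $\langle U^2\rangle\ne6\mathcal K(1\pm h_1)$. Call the wall $y=\pm1$ active if*

$$\langle U^2\rangle>6\mathcal K(1\mp h_1).$$

*There is $\omega_0=\omega_0(U,\mathcal K,h_1)$ such that the following holds for $\omega\ge\omega_0$.*

- *The periodic solutions of (1.1) are exactly $\mathbf x^c$ and, for each active wall, an asymptotically stable "pinned" solution $\mathbf x^p_\pm$ and an unstable solution $\mathbf x^u_\pm$.*
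- *Every finite energy solution converges to one of them. In particular, (1.1) is entrained if and only if $\langle U^2\rangle<6\mathcal K(1-|h_1|)$.*

*If the wall $y=1$ is active, define $\lambda_*,\ell_*$ by $\Psi(\lambda_*)=\Phi(\ell_*)=\mathcal K(1-h_1)$. Then, uniformly in $t$ as $\omega\to\infty$,*

$$\omega\big(1-h^p_+(t)\big)-d_{\lambda_*}(\omega t)\to0,\qquad \sqrt\omega\,\big(1-h^u_+(t)\big)\to\ell_*.\tag{1.5}$$

*The same holds at $y=-1$ with $(h,h_1,U)$ replaced by $(-h,-h_1,-U)$.*

For $u=M\omega\cos\omega t$ the threshold is $M^2=12\mathcal K(1-|h_1|)$. Thus, however stiff the spring, some zero-mean input holds the particle next to a wall forever, for an open set of initial states. In particular, no value of $\mathcal K$ makes (1.1) incrementally ISS with respect to bounded inputs. Proposition 5.5 gives the capture distance when the fluid starts at rest.

We do not treat the two critical values of $\langle U^2\rangle$, and $\omega_0$ is not explicit. The model has no pressure, and we claim nothing about the sign of the mean force in a Navier–Stokes liquid.

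The main tool is Lemma 3.1. It is a nonlinear counterpart of the identity obtained in [16, 19] from the test function of Hesla [8], and it relies on the transformation of Hopf [9] and Cole [5]. We combine it with classical tools: entropy truncation, Stokes boundary layers and averaging. The perturbed energy in Section 4 is modelled on that of [16].

## 2 Background on Entrainment and the Averaged Force

**Definition 2.1.** A solution is *entire* if it is defined for all $t\in\mathbb R$, and *periodic* if it has period $2\pi/\omega$. A solution *converges* to a periodic solution $\mathbf x$ if their difference tends to zero in $L^2\times\mathbb R^2$. We call $\mathbf x$ *stable* if solutions starting close enough to $\mathbf x(0)$ stay arbitrarily close to $\mathbf x(t)$ for all $t\geq0$. It is *asymptotically stable* if, in addition, they converge to it.

Constants $C,c>0$ never depend on $\omega$, except in Corollary 3.2. We write $|v|\le k$ for $\|v(t)\|_{L^\infty}\le k$ on a time interval; this implies $|g|\le k$ there. The system is invariant under changing the signs of $y,v,g,h,h_1,U$ simultaneously.

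Set $r_\lambda=\ln(d_\lambda/\lambda)$ and

$$S_\ell(\tau,x)=\sum_{n\ne0}c_ne^{in\tau}\frac{\sinh(\sqrt{in}\,\ell(1-x))}{\sinh(\sqrt{in}\,\ell)},\qquad 0\le x\le1,$$

where square roots have positive real part. Note that $\sum|n||c_n|<\infty$. The function $S_\ell$ solves $\ell^2S_\tau=S_{xx}$ with boundary values $U$ and $0$.

**Lemma 2.2.** *The function $d_\lambda$ is well defined and smooth in $\lambda$, and $\Phi(\ell)=\frac12\langle\int_0^1S_\ell^2\,dx\rangle$. Moreover,*

$$|r_\lambda|+|\lambda\partial_\lambda r_\lambda|\le C\min\{1,\lambda^{-1}\},\qquad |S_\ell-(1-x)U|+|\ell\partial_\ell S_\ell|\le C\min\{1,\ell^2\}.\tag{2.1}$$

*Finally, $\Psi'>0$, $\Phi'<0$, $\Psi(0+)=\Phi(\infty)=0$ and $\Psi(\infty)=\Phi(0+)=F_*$.*

*Proof.* The interval $|\ln(d/\lambda)|\le\|U\|_{L^\infty}$ is forward invariant for (1.4), and the right-hand side has negative derivative in $d$. This gives existence, uniqueness and smooth dependence. Since $\langle r_\lambda\rangle=0$ and $|r_\lambda'|\le C/\lambda$, the bound on $r_\lambda$ follows.

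The function $q=\lambda\partial_\lambda d$ solves $q'=1-\sigma$ with $\sigma=q/d$. Looking at its extrema gives $\min d\le q\le\max d$, which yields the bound on $\lambda\partial_\lambda r_\lambda=\sigma-1$. Using $q(\ln\sigma)'=q'-\sigma d'$, we get

$$3\lambda\Psi'(\lambda)=\langle d'q'\rangle=-\langle\sigma d'\rangle=\langle q(\ln\sigma)'\rangle=\langle(\sigma-1)\ln\sigma\rangle .$$

This is positive, since $\sigma\equiv1$ would make $q$, $d$ and $U$ constant. Next, $6\Psi=-\langle Ud'\rangle=\langle U'd\rangle=O(\lambda)$. Also $6\Psi=\langle(U+r_\lambda)^2\rangle\to\langle U^2\rangle$ as $\lambda\to\infty$.

The function $m=\sinh(\zeta(1-x))/\sinh\zeta$ is even in $\zeta$ and equals $1-x$ at $\zeta=0$. Both $m$ and $\zeta\partial_\zeta m$ are bounded on the rays $\arg\zeta=\pm\pi/4$, uniformly in $x$. This proves the second bound in (2.1). With $H(s)=\cosh s-\cos s$, Parseval's identity gives

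$$\frac12\Big\langle\int_0^1S_\ell^2\Big\rangle=\frac12\sum|c_n|^2\int_0^1\frac{H(s_nx)}{H(s_n)}\,dx=\Phi(\ell).$$

The Taylor coefficients of $H$ are nonnegative, and $H$ is not a monomial, so $sH'/H$ is strictly increasing. Hence $\partial_s(H(sx)/H(s))<0$ for $0<x<1$, and $\Phi'<0$. The limits of $\Phi$ follow from its definition. ∎

We shall use the following chain rule. Let $w\in C(L^2)\cap L^2(H_0^1)$ and $p=w(\cdot,h)$. Say that $(w,p)$ has *flux* $\mathcal F\in L^2(L^2)$ and *force* $f\in L^2$ if it satisfies the identity of Definition 1.1 with $w,p,\mathcal F,f$ in place of $v$, $g$, $v_y-v^2/2$, $u+\mathcal K(h_1-h)$. Let $\beta\in C^2$ have $\beta'(0)=0$ and $\beta''$ bounded. Then, for Lipschitz $\psi$ and $l=\psi(\cdot,h)$,

$$\frac d{dt}\Big(\int\beta(w)\psi+\beta(p)l\Big)=\int\beta(w)\dot\psi+\beta(p)\dot l-\int\mathcal F\,(\beta'(w)\psi)_y+f\beta'(p)l .\tag{2.2}$$

This is proved in the usual way: locally in time one fixes the particle by a change of variable which is smooth in $y$, and then mollifies in time. The choice $\beta(w)=w^2$, $\psi=1$ gives the energy identity.

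## 3 Proof of Theorem 1.2

Let $\Omega_-=(-1,h)$ and $\Omega_+=(h,1)$. Define

$$\rho=\exp\Big(-\int_{h}^yv\Big),\qquad Z_\pm=\int_{\Omega_\pm}\rho,\qquad I_\pm=\frac1{Z_\pm}\int_{\Omega_\pm}v^2\rho,\qquad \Lambda=g-U_\omega+\ln\frac{Z_-}{Z_+}.$$

From the definitions,

$$0\le I_\pm\le\|v\|_{L^\infty}^2,\qquad\Big|\Lambda-\ln\frac{1+h}{1-h}\Big|\le|g-U_\omega|+\|v\|_{L^1}.\tag{3.1}$$

**Lemma 3.1.** *Every finite energy solution satisfies*

$$\dot\Lambda=\mathcal K(h_1-h)+\tfrac12(I_+-I_-).\tag{3.2}$$

*On an interval where $|v|\le k$, the function $g$ is locally $\frac12$-Hölder continuous. If also $h\ge0$ there, then $|\ln Z_-(t)-\ln Z_-(s)|\le C_k|t-s|^{1/2}$.*

*Proof.* On each side of the particle there is a potential $V^\pm$, continuous up to the boundary, with $V_y=v$ and $V_t=v_y-v^2/2$. Take in Definition 1.1 a time-independent $\psi$ equal to $1$ near the particle. An integration by parts gives

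$$\frac d{dt}\big(g-V^+(t,h)+V^-(t,h)\big)=u+\mathcal K(h_1-h).$$

The function $\theta=e^{-V/2}$ satisfies $\theta_t=\theta_{yy}$ and $\theta_y=-v\theta/2$. Hence $\theta_y=0$ at the walls and $g\theta^2+2\theta\theta_y=0$ at the particle. All boundary terms therefore cancel in

$$\frac d{dt}\int_{\Omega_\pm}\theta^2=-2\int_{\Omega_\pm}\theta_y^2=-\frac12I_\pm\int_{\Omega_\pm}\theta^2 .$$

Since $\int_{\Omega_\pm}\theta^2=e^{-V^\pm(t,h)}Z_\pm$, we obtain (3.2).

Now let $|v|\le k$ and $h\geq0$. Then $V^-$ is $k$-Lipschitz in $y$. For a bump function $\phi$ of mass one and width $\sigma$ supported in $\Omega_-$,

$$\frac d{dt}\int V^-\phi=-\int\Big(v\phi'+\frac{v^2}2\phi\Big)=O(1/\sigma).$$

Taking $\sigma=|t-s|^{1/2}$ gives $|V^-(t,y)-V^-(s,y')|\le C_k(|t-s|^{1/2}+|y-y'|)$ for small $|t-s|$. As $\ln Z_-$ is bounded, its Hölder estimate follows. The same argument applies on both sides for any $h$, with constants depending on $1-|h|$. Since $\Lambda$ is Lipschitz, the claim on $g$ follows. ∎

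In a thin gap $v$ is nearly linear, so $\frac12I_+\approx g^2/6$. This is the origin of the constant $6$ in Theorem 1.4.

*Proof of Theorem 1.2.* **Step 1: the fluid.** Suppose $g\le G$ for $t\geq t_0$, with $G\ge0$. By (2.2), $\zeta=(v-G)^+$ satisfies

$$\|\zeta(t)\|^2+2\int_s^t\|\zeta_y\|^2\le\|\zeta(s)\|^2\qquad(t_0\le s\le t).\tag{3.3}$$

The classical barrier $\bar v=G+(1+y)/(t-t_0)$ solves the Burgers equation and dominates $v$ at the walls and at the particle. Since $\bar v_y\ge0$, testing with $(v-\bar v)^+$ shows that $\|(v-\bar v)^+\|$ is nonincreasing. It tends to zero as $t\downarrow t_0$, so

$$v\le G+2/(t-t_0).\tag{3.4}$$

The symmetric lower bounds also hold.

**Step 2: one excursion of the particle.** Let $G\ge2$ and $m=\frac{16}{17}G$. Suppose $g(s)=m$ and $m<g\le G$ on $(s,t]$. The particle cannot travel farther than $2$, so $t-s\le2/m$.

Put $\phi=(v-m)^+$, extended by zero, and $\psi=(1-2|y-h|)^+$. Applying (2.2) to convex approximations of $(\cdot-m)^+$ gives

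$$\frac d{dt}\Big(g+\int\phi\psi\Big)\le u+2\mathcal K+\int_{\mathbb R}\Big(\frac12(\phi-g+m)^2-\phi_y\Big)\psi_y .$$

Since $g-m=\phi(h)$ and $\|\zeta\|_{L^\infty}^2\le\frac12\|\zeta_y\|^2$, the last integral is at most

$$\tfrac12\|\phi\|_{L^\infty}^2+4\|\phi\|_{L^\infty}\le2(G-m)^2+\|\zeta_y\|^2+8.$$

At time $s$ we have $\int\phi\psi\le\frac12(G-m)+\|\zeta(s)\|$. Moreover $2(G-m)^2(t-s)\le\frac14(G-m)$ and $\int_s^tu\le2\|U\|_{L^\infty}$. Integrating and using (3.3), we find

$$g(t)\le\tfrac{67}{68}G+C_0+\|\zeta(s)\|^2,\qquad C_0=2\|U\|_{L^\infty}+4\mathcal K+17.\tag{3.5}$$

**Step 3: conclusion.** Let $G=\max_{[0,t_1]}|g|$. If $G\ge\max\{2,2|g_0|\}$, apply (3.5), or its reflection, at a time where the maximum is attained. This gives $G\le68(C_0+\|v_0\|^2)$. Hence $|g|\le C_R$ for all times.

Now (3.3) yields the second bound in (1.2), as well as $\|v(t)\|\le C_R$ and $\int_0^t\|v\|_{L^\infty}^2\le C_R(1+t)$. With (3.1) and (3.2), this proves (1.3).

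Finally, suppose $|g|\le G$ on $[t_0,\infty)$ with $G\ge2$. An excursion as in Step 2 with $t\ge t_0+3$ starts at a time $s\ge t_0+1$. By (3.4), $\|\zeta(s)\|^2\le8$. So $|g|\le\frac{67}{68}G+C_0+8$ on $[t_0+3,\infty)$. Iterating and using (3.4) once more gives (1.2) with $k_0=68(C_0+8)+2$. ∎

We next compare two solutions $(v,g,h)$ and $(\tilde v,\tilde g,\tilde h)$. Put $e=\tilde h-h$ and $p=\dot e$. Let $\chi$ be smooth, equal to $1$ near both particles and to $0$ near the walls. For small $e$, set

$$Y=y+e\chi(y),\qquad J=1+e\chi',\qquad\check v=\tilde v\circ Y,\qquad w=J\check v-v .$$

Changing variables in Definition 1.1 shows that $(w,p)$ has flux $w_y-N$ and force $-\mathcal Ke$, where

$$N=\tfrac12(\check v+v)(w-e\chi'\check v)-p\chi\check v+e\chi''\check v+(J-J^{-1})\check v_y .$$

In particular,

$$|N|\le C(|v|+|\check v|)\big(|w|+|p|+|e|+|e\check v|\big)+C|e\chi'\check v_y|.\tag{3.6}$$

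**Corollary 3.2.** *Fix $\omega$.*

(i) *Solutions depend continuously on the initial state in $\mathcal X$, uniformly on bounded time intervals.*

(ii) *Let $\mathcal A(t)$ be a periodic family of closed subsets of $\{\|v\|_{L^\infty}\le k,\ |g|\le k,\ |h|\le1-\alpha\}$ which contains at most one entire solution. Suppose that the solutions issued from a nonempty set $\mathcal B$ lie in $\mathcal A(t)$ for all $t\ge T$. Then $\mathcal A$ contains a periodic solution $\mathbf x$, and these solutions converge to it uniformly over $\mathcal B$. If $\mathcal B$ is a neighbourhood of $\mathbf x(0)$, then $\mathbf x$ is asymptotically stable.*

*Proof.* (i) By (1.3), one function $\chi$ serves for all nearby data on a bounded time interval. By (3.6),
$$\|N\|\le C(\|v_y\|+\|\tilde v_y\|)(\|w\|+|p|+|e|).$$
The energy identity bounds $\int(\|v_y\|^2+\|\tilde v_y\|^2)\,dt$. Gronwall's lemma, applied to $\|w\|^2+p^2+\mathcal Ke^2$, keeps $e$ small and gives the claim.

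(ii) Take any sequence of solutions issued from $\mathcal B$, and shift them by multiples of the period tending to infinity. The energy identity bounds $\int_{-j-1}^{-j}\|v_y\|^2$ along the sequence. By Fatou's lemma, at some time in $(-j-1,-j)$ a subsequence is bounded in $H^1_0$, so a further subsequence converges in $\mathcal X$. By (i) and a diagonal argument, a subsequence converges locally uniformly to an entire solution in $\mathcal A$.

This entire solution is unique, hence equal to its shift by one period. As the sequence was arbitrary, the convergence is uniform over $\mathcal B$. Together with (i), this gives stability. ∎

## 4 Proof of Theorem 1.3

**Proposition 4.1.** *Given $k,\alpha>0$, the following holds for large $\omega$. If $|v|\le k$ on $[t_0,\infty)$ and $|h(t_0)|\le1-\alpha$, then*

$$\|v\|+|g-U_\omega|+|h-h_1|\le C\big(e^{-c(t-t_0)}+\omega^{-1/4}\big)\qquad(t\ge t_0).\tag{4.1}$$

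*Moreover, at most one entire solution satisfies $|v|\le k$ and $|h|\le1-\alpha$.*

*Proof.* **Step 1: the boundary layer.** We work as long as $|h|\le1-\alpha'$, where $\alpha'\le\alpha/2$ is fixed below. Let

$$B(t,x)=\sum_{n\neq0} c_n\frac{\sqrt{in\omega}}{\sqrt{in\omega}+2}\,e^{in\omega t-\sqrt{in\omega}\,|x|},\qquad\gamma(t)=B(t,0).$$

Then $B_t=B_{xx}$ for $x\ne0$, and $\dot\gamma=[B_x]+u$. Furthermore,

$$|\gamma-U_\omega|\le C\omega^{-1/2},\qquad |B|+\omega^{-1/2}|B_x|\le Ce^{-\sqrt{\omega/2}\,|x|}.$$

The primitive $\Gamma$ of $\gamma$ with mean zero is $O(1/\omega)$.

Let $0\le\vartheta\le1$ be a smooth cutoff, equal to $1$ near $0$ and supported in $|x|<\alpha'/2$. Put
$$b=(\vartheta B)(t,y-h),\qquad z=v-b,\qquad q=g-\gamma.$$
Then $(z,q)$ has force $\mathcal K(h_1-h)$ and flux $z_y-z^2/2+\mathcal R$, where

$$\mathcal R=b\Big(g-z-\frac b2\Big)+\int_{-\infty}^{y-h}(2\vartheta'B_x+\vartheta''B)\,dx,\qquad\|b\|+\|\mathcal R\|\le C\omega^{-1/4}.$$

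Hence $E=\|z\|^2+q^2+\mathcal K(h-\Gamma-h_1)^2$ satisfies

$$\dot E=-2\|z_y\|^2-2\int\mathcal Rz_y-2\mathcal K\Gamma q\le-\|z_y\|^2+C\omega^{-1/2}.$$

**Step 2: a Lyapunov functional.** Put

$$\xi=\Lambda-\ln\frac{1+h_1}{1-h_1},\qquad\xi_0=\ln\frac{1+h}{1-h}-\ln\frac{1+h_1}{1-h_1}.$$

By (3.1), $|\xi-\xi_0|\le3\|z_y\|+C\omega^{-1/2}$. We also have $I_\pm\le\|z_y\|^2+C\omega^{-1/2}$. Since $\xi_0$ has the sign of $h-h_1$ and $|\xi_0|\ge2|h-h_1|$, we have $(h-h_1)\tanh\xi_0\ge\frac13(h-h_1)^2$. Thus (3.2) gives

$$\frac d{dt}\ln\cosh\xi\le-\frac{\mathcal K}6(h-h_1)^2+(14\mathcal K+1)\|z_y\|^2+C\omega^{-1/2}.$$

Let $\mathcal L=(14\mathcal K+2)E+\ln\cosh\xi$. Then $\mathcal L(t_0)\le L_0$, where $L_0$ depends on $k$ and $\alpha$ but not on $\alpha'$. Since $|\xi-\xi_0|\le3k+\|U\|_{L^\infty}$, we can fix $\alpha'$ so that $\mathcal L\le L_0+1$ forces $|h|\le1-2\alpha'$.

While $|h|\le1-\alpha'$, we have $\mathcal L\le C(\|z_y\|^2+(h-h_1)^2+\omega^{-1})$. Therefore

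$$\dot{\mathcal L}+c\mathcal L+\tfrac12\|z_y\|^2\le C\omega^{-1/2}.\tag{4.2}$$

For large $\omega$ this keeps $\mathcal L\le L_0+1$. So $|h|\le1-2\alpha'$ for all $t\ge t_0$, and (4.1) follows.

**Step 3: uniqueness.** Consider two entire solutions as in the statement. Letting $t_0\to-\infty$ in (4.2), both satisfy
$$\|v\|+|h-h_1|\le C\omega^{-1/4},\qquad \int_t^{t+1}\|z_y\|^2\le C\omega^{-1/2}.$$

Take $\chi=1$ on $|y|\le1-\alpha'/2$. The last term of (3.6) then involves only points where $\tilde v=\tilde z$. Hence

$$\|N\|\le C\omega^{-1/4}(\|w_y\|+|e|)+C|e|\|\tilde z_y\|.$$

The test pair $(\chi,1)$ gives $\frac d{dt}(p+\int w\chi)=-\mathcal Ke-\int(w_y-N)\chi'$. For a small fixed $\varepsilon$, set

$$\mathcal V=\|w\|^2+p^2+\mathcal Ke^2+\varepsilon e\Big(p+\int w\chi\Big).$$

This is comparable to $\|w\|^2+p^2+e^2$. For large $\omega$,

$$\dot{\mathcal V}\le-c(\|w_y\|^2+e^2)+C\|N\|^2\le\big(-c'+C\|\tilde z_y\|^2\big)\mathcal V .$$

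So $\mathcal V$ contracts by a fixed factor over each unit of time. Being bounded on $\mathbb R$, it vanishes. ∎

*Proof of Theorem 1.3.* Let $\mathcal A^c$ be the set of states with $\|v\|_{L^\infty}\le k_0$, $|g|\le k_0$ and $|h-h_1|\le\frac12(1-|h_1|)$. For large $\omega$ it contains at most one entire solution.

Given $R$ and $\alpha$, Theorem 1.2 allows us to apply Proposition 4.1 at $t_0=T_R$, with a smaller $\alpha$ independent of $\omega$. For large $\omega$, all these solutions therefore lie in $\mathcal A^c$ after a common time. Corollary 3.2 gives $\mathbf x^c$ and the convergence, and (4.1) gives the estimate. Stability follows by choosing $R$ and $\alpha$ so that the set of data is a neighbourhood of $\mathcal A^c$. ∎

## 5 Proof of Theorem 1.4

By symmetry we consider the wall $y=1$. Put $\delta=1-h$ and $\kappa=\mathcal K(1-h_1)$. Fix $k\geq1$, on which constants may depend, and let $\nu>0$ be small. We study solutions such that

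$$|v|\le k\quad\text{and}\quad\delta\le\nu^4\quad\text{on }[t_0,t_1],\qquad\text{with }\omega\ge\nu^{-4}.\tag{5.1}$$

The gap $\delta$ may oscillate by a factor of order one in each period. We therefore use the slow variable

$$A=Z_+e^{U_\omega-g}=Z_-e^{-\Lambda}.$$

It is comparable to $\delta$. By its definition and Lemma 3.1,

$$-\dot\delta=g=U_\omega+\ln\frac\delta A+\ln\frac{Z_+}\delta,\qquad\Big|\ln\frac{Z_+}{\delta}\Big|\le k\delta,\qquad\Big|\ln\frac{A(t)}{A(s)}\Big|\le C|t-s|^{1/2}\tag{5.2}$$

for $|t-s|\le1$.

### The long side

**Lemma 5.1.** *Assume (5.1). Let $w\in C(L^2)\cap L^2(H^1)$ solve $w_t=(w_y-N)_y$ in $\Omega_-$, with $N\in L^2(L^2)$, $w(t,-1)=0$ and $w(t,h)=p$. Suppose that $p$ is locally $\frac12$-Hölder, $|p|\le\eta$ and $|\int_{t_0}^tp|\le\nu^4\eta$. Then $w=b+z$, where $|b|\le\eta$, $\|b\|\le C\nu\eta$, $b=0$ for $y\le0$, $z\in L^2(H^1_0(\Omega_-))$, and*

$$\frac12\frac d{dt}\|z\|^2+\|z_y\|^2\le\int_{\Omega_-}Nz_y+C\nu\eta\|z_y\|.$$

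*Proof.* Extend $p$ linearly to zero on $[t_0-\nu^4,t_0]$, and by zero before. Let $B$ be its convolution in time with $x(4\pi t^3)^{-1/2}e^{-x^2/4t}\mathbf 1_{t>0}$. Then $B$ solves the heat equation for $x>0$ with boundary value $p$, and $|B|\le\eta$. It is locally in $L^2(H^1)$ by the Hölder continuity of $p$. Integrating by parts in time gives
$$|B|+x|B_x|\le C\nu^4\eta\,x^{-2}.$$

Set $b=(\vartheta B)(t,h-y)$, with a cutoff $0\leq\vartheta\leq1$ equal to $1$ near $0$ and supported in $x<1/2$. Then $\|b\|\le C\nu\eta$ and $z_t=(z_y-N+gb)_y+O(\nu^4\eta)$. Testing with $z$ concludes the proof. ∎

Apply the lemma to $w=v$, with $N=v^2/2$ and $\eta=k$. Since $\int z^2z_y=0$, we get $\frac d{dt}\|z\|^2+\|z_y\|^2\le C\nu^2$. Consequently,

$$\|v(t)\|+I_-+\Big|\ln\frac{Z_-}2\Big|\le C\big(\nu+e^{-(t-t_0)}\|v(t_0)\|\big),\qquad\int_t^{t+1}\|v_y\|^2_{L^2(-1,0)}\le C,\tag{5.3}$$

as long as the times involved lie in $[t_0,t_1]$.

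### The gap

The function $W(t,x)=v(t,h+\delta x)$, for $0<x<1$, has boundary values $g$ and $0$. It solves

$$(\delta W)_t=(W/\delta)_{xx}-Q_x,\qquad Q=\tfrac12W^2-g(1-x)W.\tag{5.4}$$

For a constant $a>0$, put $\lambda=\omega a$, $\ell=\sqrt\omega\,a$, $r=r_\lambda(\omega t)$ and $S=S_\ell(\omega t,x)$. Note that $\ell^2/\lambda=a$. Define

$$\delta_a=ae^r,\qquad g_a=U_\omega+r=-\dot\delta_a,\qquad W_a=S+(1-x)r .$$

Then $W_a$ has boundary values $g_a$ and $0$, and a direct computation gives

$$(\delta_aW_a)_t=(W_a/\delta_a+R_1)_{xx}+R_0,\tag{5.5}$$

where

$$R_0=-g_a(W_a+1-x),\qquad R_1=\frac{2\sinh r}a\big(S-(1-x)U_\omega\big).$$

Write $D=a\partial_a$. By (2.1), the functions $R_0,R_1,DR_0,DR_1$ are bounded uniformly in $a$ and $\omega$. Also $R_1$ vanishes at $x=0,1$.

We need one linear estimate. Suppose that $\delta$ is comparable to $a$ and that $a^2\mu_t=\mathcal G_{xx}+\mathcal R$ on $(0,1)$. Test with the solution $\phi\in H^1_0(0,1)$ of $-\phi_{xx}=\mu$. Since $\|\phi_x\|_{L^\infty}\le\|\mu\|$, this gives

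$$a^2\frac d{dt}\|\mu\|^2_{H^{-1}}+c\|\mu\|^2\le C\Big(\Big\|\mathcal G-\frac{a^2}{\delta^2}\mu\Big\|^2+\mathcal G(t,0)^2+\mathcal G(t,1)^2+\|\mathcal R\|^2_{H^{-1}}\Big).\tag{5.6}$$

A *window* is an interval $\mathcal J=[s,s+\nu^2]\subset[t_0,t_1]$. We write $\|\phi\|_{\mathcal J}^2=\nu^{-2}\int_{\mathcal J}\int_0^1\phi^2$.

**Lemma 5.2.** *Assume (5.1), and let $|\ln(A/a)|\le\varepsilon\le1$ on a window $\mathcal J$. Then, on $\mathcal J$,*

$$|\delta/\delta_a-1|+|g-g_a|\le C\big(\varepsilon+\nu+e^{-c(t-s)/\nu^4}\big),\qquad\|W-W_a\|_{\mathcal J}\le C(\varepsilon+\nu).$$

*Proof.* Both $\delta$ and $\delta_a$ are comparable to $a$, and $a\le C\nu^4$. By (5.2),
$$\frac d{dt}|\delta-\delta_a|\le-\frac ca|\delta-\delta_a|+C(\varepsilon+\nu).$$
This and (5.2) give the first bound.

Next, subtract (5.5) from (5.4), and apply (5.6) with

$$\mu=\frac{\delta W-\delta_aW_a}a,\qquad\mathcal G=a\Big(\frac W\delta-\frac{W_a}{\delta_a}-R_1\Big),\qquad\mathcal R=-a(Q_x+R_0).$$

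By the first bound, the right-hand side of (5.6) has mean at most $C(\varepsilon+\nu)^2$ over $\mathcal J$. Since $\mu$ is bounded and $a^2/\nu^2\le C\nu^2$, we get $\|\mu\|_{\mathcal J}\le C(\varepsilon+\nu)$. The second bound follows. ∎

**Proposition 5.3.** *Assume (5.1), and put $F_\omega(a)=\min\{\Psi(\omega a),\Phi(\sqrt\omega\,a)\}$. For $t_0\le s\le t\le\min\{s+1,t_1\}$,*

$$\Big|\ln\frac{A(t)}{A(s)}-\int_s^t\big(\kappa-F_\omega(A)\big)\Big|\le C\big(\nu+e^{-(s-t_0)}\|v(t_0)\|\big).\tag{5.7}$$

*Proof.* Since $\ell^2/\lambda=a$, one of $\ell^2$ and $1/\lambda$ is at most $\sqrt a$. In the first case, (2.1) shows that the period mean of $\frac12\int_0^1W_a^2$ is $\Psi(\lambda)+O(\sqrt a)$, and that $\Phi(\ell)=F_*+O(\sqrt a)$. In the second case the roles of $\Psi$ and $\Phi$ are exchanged. In both cases the period mean is $F_\omega(a)+O(\sqrt a)$.

Let $\mathcal J$ be a window and $a=A(t')$ for any $t'\in\mathcal J$. By (5.2), Lemma 5.2 applies with $\varepsilon=C\nu$. We also have $I_+=\int_0^1W^2+O(\nu^4)$, and the period is $O(\nu^4)$. Hence the mean of $\frac12I_+$ over $\mathcal J$ is $F_\omega(A(t'))+O(\nu)$.

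Average this over $t'$, and cut $[s,t]$ into windows and one shorter interval. This gives $\int_s^t(\frac12I_+-F_\omega(A))=O(\nu)$. Since $\ln A=\ln Z_--\Lambda$, the result follows from (3.2) and (5.3). ∎

### Uniqueness near the wall

**Proposition 5.4.** *Let $\kappa<F_*$, and let $a=\lambda_*/\omega$ or $a=\ell_*/\sqrt\omega$. There is $\varepsilon_0>0$ such that, for large $\omega$, at most one entire solution satisfies $|v|\le k_0$ and $|\ln(A/a)|\le\varepsilon_0$.*

*Proof.* Take two such solutions. Mark the second by a tilde, and write $\Delta$ for the second minus the first. Thus $p=\Delta g$ and $e=-\Delta\delta$. Set

$$\eta=\sup_{t\in\mathbb R}\big(|p|+|e|/a\big)<\infty,\qquad X=\Delta\ln A .$$

Below, $o(1)$ tends to zero as $\varepsilon_0+1/\omega\to0$, uniformly in time and in the two solutions, and $o(\eta)$ means $o(1)\eta$.

Both solutions satisfy (5.1) on $\mathbb R$ with $\nu^4=C\omega^{-1/2}\ge2a$. By (5.3) and Lemma 5.2, both satisfy

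$$\|v\|\le C\nu,\qquad|\delta/\delta_a-1|+|g-g_a|=o(1),\qquad\|W-W_a\|_{\mathcal J}=o(1)\tag{5.8}$$

at all times and on all windows.

**Step 1: the long side.** Use the comparison (3.6) on $\Omega_-$ only, with $\chi=0$ near $-1$ and $\chi=1$ on $[-\frac12,1]$. Decompose $w=b+z$ by Lemma 5.1. Then

$$\|N\|\le C\nu(\eta+\|z_y\|)+Ca\eta\|\tilde v_y\|_{L^2(-1,0)},$$

so that

$$\frac d{dt}\|z\|^2+\|z_y\|^2\le C\nu^2\eta^2\big(1+\|\tilde v_y\|^2_{L^2(-1,0)}\big).$$

Using (5.3) and letting $t_0\to-\infty$, we get $\|w\|_{L^2(\Omega_-)}\le C\nu\eta$. Changing variables by $Y$ in $\tilde Z_-$ and $\tilde I_-$ then gives

$$|\Delta\ln Z_-|+|\Delta I_-|\le C\big(\|w\|_{L^2(\Omega_-)}+|e|\big)=o(\eta).\tag{5.9}$$

**Step 2: rough bounds in the gap.** The function $\mu=\Delta(\delta W)/a$ solves

$$a^2\mu_t=\mathcal G_{xx}-a(\Delta Q)_x,\qquad\mathcal G=a\Delta(W/\delta)=\frac{a^2}{\delta^2}\mu+\beta\tilde W,\tag{5.10}$$

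where $\beta(t)=a\tilde\delta\,\Delta(\delta^{-2})=O(\eta)$. Also $|\Delta W|+|\Delta Q|\le C(|\mu|+\eta)$. So (5.6) gives $a^2\frac d{dt}\|\mu\|_{H^{-1}}^2+c\|\mu\|^2\le C\eta^2$. Since $\mu$ is bounded on $\mathbb R$,

$$\|\mu(t)\|_{H^{-1}}+\|\mu\|_{\mathcal J}+\|\Delta W\|_{\mathcal J}\le C\eta .\tag{5.11}$$

We also need an $L^2$ bound at each time. Write $\mu=\mu_0+\mu_1$, where $\mu_0$ is the bounded entire solution of $\delta^2\partial_t\mu_0=\partial_x^2\mu_0$ with the boundary values of $\mu$. These values are locally $\frac12$-Hölder, so $\mu_0\in L^2_{\rm loc}(H^1)$. The maximum principle gives $|\mu_0|\le C\eta$. Testing the equation for $\mu_1$ with $\mu_1$, we find

$$a^2\frac d{dt}\|\mu_1\|^2+c\|\mu_1\|^2\le C\eta^2\big(1+\|\tilde W_x\|^2\big)\le C\eta^2\big(1+a\|\tilde v_y\|^2\big).$$

The energy identity gives $\int_t^{t+a^2}\|\tilde v_y\|^2\le C(1+\omega a^2)\le C$. Hence $\|\mu_1\|^2\le C\eta^2/a$, and so $\|\Delta(\delta W)\|\le C\sqrt a\,\eta$ at every time. In the gap the weight is $\rho=\exp(-\int_0^x\delta W)$. Therefore

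$$\Delta\ln(Z_+/\delta)=o(\eta),\qquad\Delta I_+=\int_0^1\Delta(W^2)+o(\eta).\tag{5.12}$$

**Step 3: the particle.** By (5.2), (3.2), (5.9) and (5.12), for $|t-s|\le1$,

$$p=\Delta\ln\delta-X+o(\eta),\qquad X(t)-X(s)=-\frac12\int_s^t\!\!\int_0^1\Delta(W^2)+o(\eta).\tag{5.13}$$

Thus $|X|\le C\eta$, and by (5.11) the oscillation of $X$ on a window is $o(\eta)$. Moreover,

$$\frac d{dt}\Delta\delta=X-\frac{\Delta\delta}{\delta_a}+o(\eta),\qquad\frac d{dt}D\delta_a=1-\frac{D\delta_a}{\delta_a}=-Dg_a .$$

Compare these two equations on the window ending at $t$, with $X$ frozen. The window is much longer than the relaxation time $a$, so

$$\Delta\delta=X\,D\delta_a+o(a\eta),\qquad p=X\,Dg_a+o(\eta)\tag{5.14}$$

at every time. In particular, $\eta\le C\sup|X|$.

**Step 4: the mean force.** On a window $\mathcal J$, freeze $X$ at one of its values. Subtract from (5.10) the $D$-derivative of (5.5), multiplied by $aX$. The result is an equation of the form treated in (5.6), with

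$$\hat\mu=\mu-\frac XaD(\delta_aW_a),\qquad\hat{\mathcal G}=\mathcal G-aXD\Big(\frac{W_a}{\delta_a}+R_1\Big),\qquad\hat{\mathcal R}=-a\big((\Delta Q)_x+X\,DR_0\big).$$

We have

$$\hat{\mathcal G}-\frac{a^2}{\delta^2}\hat\mu=aX(\delta^{-2}-\delta_a^{-2})D(\delta_aW_a)+\big(\beta\tilde W-aX\delta_aD(\delta_a^{-2})W_a\big)-aX\,DR_1 .$$

By (5.8) and (5.14), each of the three terms is $o(\eta)$ in $\|\cdot\|_{\mathcal J}$. The same estimates give
$$\hat{\mathcal G}(t,0)=a\big(\Delta(g/\delta)-XD(g_a/\delta_a)\big)=o(\eta),$$
while $\hat{\mathcal G}(t,1)=0$. By (5.11), $\|\hat{\mathcal R}\|_{H^{-1}}$ is $o(\eta)$ in quadratic mean, and $\|\hat\mu\|_{H^{-1}}\le C\eta$.

So (5.6) gives $\|\hat\mu\|_{\mathcal J}=o(\eta)$. Since $\delta\Delta W=a\mu-\tilde W\Delta\delta$, it follows that $\|\Delta W-X\,DW_a\|_{\mathcal J}=o(\eta)$.

By (2.1), the period mean of $\int_0^1W_a\,DW_a$ is $\sigma+o(1)$, where

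$$\sigma=\lambda_*\Psi'(\lambda_*)>0\quad\text{if }a=\lambda_*/\omega,\qquad\sigma=\ell_*\Phi'(\ell_*)<0\quad\text{if }a=\ell_*/\sqrt\omega .$$

With (5.8), the mean of $\frac12\int_0^1\Delta(W^2)$ over $\mathcal J$ is therefore $\sigma X+o(\eta)$. Summing over windows in (5.13), we obtain

$$X(t)-X(s)=-\sigma\int_s^tX+o(\eta)\qquad(|t-s|\le1).$$

Gronwall's lemma gives $X(t\pm1)=e^{\mp\sigma}X(t)+o(\eta)$. Hence $\sup|X|\le e^{-|\sigma|}\sup|X|+o(\eta)$. By Step 3, $\eta=o(\eta)$, so $\eta=0$ when $\varepsilon_0$ is small and $\omega$ is large. Steps 1 and 2 then give $\tilde v=v$. ∎

*Proof of Theorem 1.4.* Choose $k\ge k_0$ which also bounds all solutions with $v_0=0$ and $g_0=0$, as (1.2) allows. Let $\xi=\ln A$. Fix a small $\varepsilon>0$, with $\varepsilon\le\varepsilon_0/2$ if the wall is active.

**Step 1: the direction of the drift.** If $\kappa>F_*$, the drift $\kappa-F_\omega(e^\xi)$ is at least $m_0=\kappa-F_*$ everywhere.

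If $\kappa<F_*$, put $\xi_p=\ln(\lambda_*/\omega)$ and $\xi_u=\ln(\ell_*/\sqrt\omega)$, so that $\xi_u-\xi_p\to\infty$. By Lemma 2.2, there is $m_0>0$, independent of $\omega$, such that the drift is

- at least $m_0$ for $\xi\le\xi_p-\varepsilon$ and for $\xi\ge\xi_u+\varepsilon$;
- at most $-m_0$ for $\xi_p+\varepsilon\le\xi\le\xi_u-\varepsilon$.

Choose $\nu$ and $T$, for both walls, so that the right-hand side of (5.7) is at most $\frac12\min\{\varepsilon,m_0\}$ for $s\ge t_0+T$. When $v(t_0)=0$ we may take $T=0$. Then take $\omega$ large.

Suppose that (5.1) holds and that $\xi$ stays in one of the above ranges during $[s,t]$, with $s\ge t_0+T$. By (5.7), $\xi$ moves in the direction of the drift by at least $\frac12m_0(t-s)-\frac12\varepsilon$. This has two consequences.

(a) If the wall is inactive, or if $\xi(s)\ge\xi_u+2\varepsilon$, then $\xi$ grows until $\delta$ reaches $\nu^4$.

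(b) If the wall is active and $\xi(s)\le\xi_u-2\varepsilon$, then $\xi$ stays below $\xi_u$. Hence $\delta\le C\omega^{-1/2}<\nu^4$, and (5.1) persists. Moreover, $|\xi-\xi_p|\le2\varepsilon$ for all $t\geq s+(2|\xi(s)-\xi_p|+\varepsilon)/m_0$.

**Step 2: convergence.** Every solution eventually satisfies $|v|\le k$. If it later visits $|h|\le1-\nu^4$, then by Proposition 4.1 and Theorem 1.2 it eventually stays in $\mathcal A^c$. It therefore converges to $\mathbf x^c$.

Otherwise it stays near one wall, say $y=1$. By (a), this wall is active. By (a) and (b), either $|\xi-\xi_p|\le2\varepsilon$ for all large $t$, or $|\xi-\xi_u|\le2\varepsilon$ for all large $t$. The variable $A$ is a continuous function of the state and is periodic in time. So Proposition 5.4 and Corollary 3.2 show that the solution converges to a periodic solution, which is unique in each of the two cases. We call these $\mathbf x^p_+$ and $\mathbf x^u_+$.

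In particular there are no other periodic solutions. None of the conditions on $\omega$ depends on the initial state.

**Step 3: the pinned solution exists and is stable.** Let the wall $y=1$ be active. The datum $(0,0,1-1/\omega)$ has $A(0)=e^{U(0)}/\omega$, so it falls under (b). Hence $\mathbf x^p_+$ exists.

Now consider data close to $\mathbf x_+^p(0)$, and let $R$ be a common bound for $\|v_0\|+|g_0|$. By continuous dependence, they satisfy (5.1) on $[T_R,T_R+T]$, and $|\xi-\xi_p|\le3\varepsilon$ at time $T_R+T$. By (b) and Corollary 3.2, $\mathbf x^p_+$ is asymptotically stable. It follows that the basins of $\mathbf x^p_+$ and $\mathbf x^c$ are both open.

**Step 4: the intermediate solution exists and is unstable.** Let $h_*$ be the infimum of the $h_0\in[0,1)$ for which $(0,0,h_0)$ lies in the basin of $\mathbf x^p_+$. By Step 2, $h_*\ge1-\nu^4$. Since both basins are open, $(0,0,h_*)$ lies in neither. Its solution therefore stays near $y=1$ and converges to $\mathbf x^u_+$, which thus exists.

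By continuous dependence, there are solutions which come arbitrarily close to $\mathbf x^u_+(0)$ at a multiple of the period and then converge to $\mathbf x^p_+$. So $\mathbf x^u_+$ is unstable.

**Step 5: asymptotics.** Steps 1 and 2 apply to the periodic solutions themselves, with $\varepsilon$ arbitrarily small once $\omega$ is large. Hence $\xi-\xi_p\to0$ for $\mathbf x^p_+$ and $\xi-\xi_u\to0$ for $\mathbf x^u_+$, uniformly in time. Lemma 5.2, with $\nu^4=C\omega^{-1/2}$, and (2.1) give (1.5). ∎

Finally, we determine from how far an active wall captures the particle when the fluid starts at rest.

**Proposition 5.5 (capture distance).** *Under the assumptions of Theorem 1.4, let the wall $y=1$ be active. Fix $g_0\in\mathbb R$ and $\ell>0$, and take $v_0=0$ and $h_0=1-\ell/\sqrt\omega$. For large $\omega$, the solution converges to $\mathbf x^p_+$ if $\ell<\ell_*e^{g_0-U(0)}$, and to $\mathbf x^c$ if $\ell>\ell_*e^{g_0-U(0)}$.*

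*Proof.* By (1.2), $|v|\le k$ for all $t\ge0$, with $k$ independent of $\omega$. We have
$$\xi(0)-\xi_u=\ln(\ell/\ell_*)+U(0)-g_0.$$
Choose $\varepsilon$ so that $2\varepsilon$ is smaller than the absolute value of this number. Steps 1 and 2 above, with $t_0=T=0$, give the result. ∎
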